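# A Short Proof of Optimal Online Rounding for Unrelated Machine Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Xian (2021) proved that a fractional assignment of jobs to $m$ unrelated machines can be rounded online, with high probability, at a loss of $O\left(\frac{\log\log m}{\log\log\log m}\right)$ in the makespan. Combined with a prediction of two numbers per machine, this gives an online load balancing algorithm with the same ratio. We give a short proof of their theorem. One rule handles every job: sample a machine from the cheaper half of the job's fractional assignment. The analysis consists of a potential inequality and two applications of Markov's inequality. It also gives each machine a tail bound that does not depend on $m$. We include direct proofs that the prediction exists and can be learned.

## 1. Introduction

In online load balancing, jobs arrive one at a time and each must be placed on a machine at once. The goal is to minimize the makespan, that is, the largest load. The best possible competitive ratio is $\Theta(\log m)$ (Azar et al., 1995; Aspnes et al., 1997).

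Lattanzi et al. (2020) showed how a short prediction can overcome this bound in the restricted assignment setting. The prediction determines a good fractional assignment, which is then rounded online. They also proved that online rounding must lose $\Omega\left(\frac{\log m}{\log\log m}\right)$ if it is deterministic, and $\Omega\left(\frac{\log\log m}{\log\log\log m}\right)$ if it is randomized. Li and Xian (2021) matched both bounds and extended the prediction to unrelated machines.

The difficult part of their work is the randomized rounding theorem. Its proof has five stages.

1. Jobs are classified as small or big, and the small ones are rounded separately.
2. The fractional assignment of the big jobs is randomly sparsified, so that its support graph has polylogarithmic degree.
3. Big jobs are assigned at random, and a job fails if its machine is overloaded.
4. The failed jobs are shown to form small components, using the second, fourth and eighth powers of the support graph.
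5. A deterministic algorithm rounds each component.

**Our contribution.** We replace these stages by one rule and three lemmas (Section 4). The point is that the potential argument of the last stage does not need a connected component. It applies to *every* set $S$ of machines, with an error term that we call the leak of $S$. So it suffices to find, in the analysis only, a small set with small leak around each machine.

The leak is a weighted sum, and the constraints on the fractional assignment already bound its weights. These constraints take the place of degree bounds. As a result, we need no job classes, sparsification, failed jobs or auxiliary graphs.

### 1.1. Related Work

The closest work is that of Li and Xian (2021), and we know of no other proof of their rounding theorem. Krishnaswamy et al. (2023) use the same framework for load balancing with recourse. Cohen and Panigrahi (2023) showed that one predicted number per machine suffices for the fractional problem, under a different allocation rule.

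Several of our ingredients are borrowed.

- The potential is a product form of the one used by Li and Xian, a pessimistic estimator in the sense of Raghavan (1988).
- The idea that overloaded machines form small clusters underlies the earlier rounding algorithms and goes back to Beck (1991).
- Keeping the cheaper half of a fractional assignment is a form of filtering (Lin and Vitter, 1992).
- Lemma 4.3 is a weighted witness-tree count, in the tradition of Vöcking (2003) and Moser and Tardos (2010).

The new material is the rounding rule and its analysis through the leak. Sections 3 and 5 and the appendices are compact versions of known arguments, included so that the whole result can be checked here.

## 2. Preliminaries and Results

### 2.1. Problem Definition

There is a set $M$ of $m$ machines and a set $J=[n]$ of jobs. We take $m$ to be at least a large constant. Job $j$ has size $p_{i,j}\in(0,\infty]$ on machine $i$. Let $E$ be the set of pairs $(i,j)$ of finite size, and let $M_j=\{i:(i,j)\in E\}$.

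A *fractional assignment* is a vector $x\ge0$ supported on $E$ with $\sum_i x_{i,j}=1$ for every $j$. It gives machine $i$ the load $\sum_j p_{i,j}x_{i,j}$, where $0\cdot\infty=0$. Its makespan is

$$\mathrm{mspn}(x)=\max\Big\{\max_i\sum_j p_{i,j}x_{i,j},\ \max_{(i,j):\,x_{i,j}>0}p_{i,j}\Big\}.$$

In *online rounding*, job $j$ arrives with $(p_{i,j},x_{i,j})_{i\in M}$ and must be assigned irrevocably to a machine $\sigma(j)$. The input is fixed before any random choices are made. We write $L_i$ for the final load of machine $i$. An algorithm is $\alpha$-competitive if $\max_iL_i\le\alpha\cdot\mathrm{mspn}(x)$.

### 2.2. Online Rounding

**Assumption 1.** *The rounding algorithm is given a number $T\ge\mathrm{mspn}(x)$.*

Appendix A removes this assumption at the cost of a constant factor.

**Theorem 2.1.** *There is a deterministic online rounding algorithm whose makespan is at most $\frac{2\ln m}{\ln\ln m}\,T$.*

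The main theorem is the following.

**Theorem 2.2.** *For every integer $k\ge27$ there is a randomized online rounding algorithm such that every machine $r$ satisfies*

$$\Pr\Big[L_r>\Big(\frac{13\ln k}{\ln\ln k}+1\Big)T\Big]\le e^{-k}.$$

*In particular, for any constant $c>0$, the choice $k=\max\{27,\lceil(c+1)\ln m\rceil\}$ gives makespan $O\left(\frac{\log\log m}{\log\log\log m}\right)T$ with probability at least $1-m^{-c}$.*

In proving these two theorems we scale so that $T=1$. The algorithms never use a pair with $x_{i,j}=0$, so we reset $p_{i,j}=0$ for such pairs. Then, for all $i$ and $j$,

$$p_{i,j}\le1,\qquad \sum_{j'}p_{i,j'}x_{i,j'}\le1,\qquad \sum_{i'}x_{i',j}=1.\tag{1}$$

We also use the following consequence of convexity:

$$b^p\le1+bp\le e^{bp}\qquad\text{for } b\ge1,\ 0\le p\le1.\tag{2}$$

### 2.3. Predictions

Fix $\epsilon\in(0,1)$. Let $T^*$ be the minimum, over all fractional assignments, of the largest load. Like Li and Xian, we make the following assumption for the results on predictions. It costs a factor of $1+\epsilon$ (Appendix A).

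**Assumption 2.** *For every $j$ and all $i,i'\in M_j$, we have $p_{i',j}\le D\,p_{i,j}$, where $D=m/\epsilon$.*

Let $K=m\lceil2\log_{1+\epsilon}D\rceil=O\left(\frac m\epsilon\log\frac m\epsilon\right)$ and $W=\{1,1+\epsilon,\dots,(1+\epsilon)^K\}$. A *prediction* is a pair $\beta,w\in W^M$. It defines

$$\alpha_j=\min_{i\in M_j}p_{i,j}\beta_i,\qquad M'_j=\{i\in M_j:p_{i,j}\beta_i\le(1+\epsilon)\alpha_j\}.$$

The fractional assignment $x^{(\beta,w)}$ splits job $j$ among the machines of $M'_j$ in proportion to $w_i$. It can be computed online.

**Theorem 2.3.** *There are $\beta,w\in W^M$ such that:*

*(a) some fractional assignment $x^*$ with all loads at most $T^*$ assigns each job $j$ within $M'_j$;*

*(b) all loads of $x^{(\beta,w)}$ are at most $(1+\epsilon)^3T^*$.*

Let $\mathrm{OPT}\ge T^*$ be the optimum integral makespan. As in Li and Xian, suppose that oversized pairs have been discarded, so that $p_{i,j}=O(\mathrm{OPT})$ on $E$. A constant-factor estimate of $\mathrm{OPT}$ suffices to enforce this. Taking $\epsilon=1/2$ and rounding $x^{(\beta,w)}$ by Theorem 2.2 gives their result on load balancing.

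**Corollary 2.4.** *Given a suitable prediction of $O(m\log m)$ bits, a randomized online algorithm achieves makespan $O\left(\frac{\log\log m}{\log\log\log m}\right)\mathrm{OPT}$ on unrelated machines with high probability.*

## 3. Deterministic Online Rounding

This section introduces the potential in its simplest setting.

*Proof of Theorem 2.1.* Let $b=\ln m$, and give each machine a potential $\phi_i=1$. When job $j$ arrives, first multiply each $\phi_i$ by $e^{-bp_{i,j}x_{i,j}}$. Then let $c_i=bp_{i,j}\phi_i$. Among the machines with $x_{i,j}>0$, assign $j$ to a machine $h$ of least cost $c_h$, and add $c_h$ to $\phi_h$.

We have $c_h\le\sum_ix_{i,j}c_i$. So, in terms of the discounted potentials, the new total is at most

$$\sum_i\phi_i(1+bp_{i,j}x_{i,j})\le\sum_i\phi_ie^{bp_{i,j}x_{i,j}},$$

which is the old total. At the end, (1) and (2) give $e^{-b}b^{L_i}\le\phi_i\le m$. Hence $L_i\le2b/\ln b$. ∎

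## 4. Randomized Online Rounding

In this section we prove Theorem 2.2. Let

$$b=\ln k,\qquad\Lambda=\frac{4b}{\ln b},\qquad\text{so that } b^\Lambda=e^{4b}.$$

### 4.1. The Algorithm

> **Algorithm 1.** Initially $\phi_i=1$ for every machine $i$. When job $j$ arrives:
>
> 1. For every $i$, multiply $\phi_i$ by $e^{-4bp_{i,j}x_{i,j}}$.
> 2. Let $c_i=bp_{i,j}\phi_i$ if the current load of $i$ exceeds $\Lambda$, and $c_i=0$ otherwise.
> 3. Partition $[0,1)$ into intervals of lengths $x_{i,j}$, arranged in non-decreasing order of $c_i$. Draw a uniform point of $[0,\frac12)$, and let $h$ be the machine whose interval contains it.
> 4. Set $\sigma(j)=h$ and add $c_h$ to $\phi_h$.

We use only two properties of Step 3.

**(P1)** Given all earlier choices, $\sigma(j)=i$ has probability at most $2x_{i,j}$.

**(P2)** The machines $i$ with $c_i\ge c_h$ have total fraction $\sum_i x_{i,j}\ge\frac12$.

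Let $R=\{i:L_i>\Lambda\}$ be the set of machines that are overloaded at the end. For $S\subseteq M$, define

$$\mathrm{leak}(S)=\sum_{h\in S}\ \sum_{j:\,\sigma(j)=h}\ \sum_{i\in R\setminus S}p_{h,j}\,x_{i,j}.$$

This is the load on $S$, with each job weighted by the fraction that $x$ sends to overloaded machines outside $S$.

### 4.2. A Small Set with Small Leak Has Small Loads

**Lemma 4.1.** *In every run of the algorithm, for every $S\subseteq M$ and $r\in S$,*

$$L_r\le\Lambda+1+\frac{\ln|S|+4b+4b\cdot\mathrm{leak}(S)}{\ln b}.$$

*Proof.* We follow $\Phi=\sum_{i\in S}\phi_i$ through the run. Consider a job $j$, and let $h=\sigma(j)$ and $z=\sum_{i\in R\setminus S}x_{i,j}$. The job can increase $\Phi$ only if $h\in S$ and $c_h>0$. We claim that it then multiplies $\Phi$ by at most $e^{4bp_{h,j}z}$.

If $z\ge\frac14$, the claim holds because the factor is at most $1+bp_{h,j}$.

Suppose $z<\frac14$. Every machine with $c_i\ge c_h$ has positive cost, so it lies in $R$. By (P2), those of them that lie in $S$ have total fraction at least $\frac12-z\ge\frac14$. Hence $c_h\le4\sum_{i\in S}x_{i,j}c_i$. In terms of the potentials just after Step 1, the new value of $\Phi$ is

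$$\sum_{i\in S}\phi_i+c_h\le\sum_{i\in S}\phi_i(1+4bp_{i,j}x_{i,j})\le\sum_{i\in S}\phi_ie^{4bp_{i,j}x_{i,j}}.$$

The right side is the old value of $\Phi$. This proves the claim.

Multiplying over all jobs, we get $\Phi\le|S|\,e^{4b\cdot\mathrm{leak}(S)}$ at the end.

The jobs that $r$ receives while its load already exceeds $\Lambda$ have total size at least $L_r-\Lambda-1$. In Step 4, each of them multiplies $\phi_r$ by $1+bp_{r,j}\ge b^{p_{r,j}}$. By (1), all executions of Step 1 together multiply $\phi_r$ by at least $e^{-4b}$. Therefore

$$e^{-4b}\,b^{L_r-\Lambda-1}\le\phi_r\le|S|\,e^{4b\cdot\mathrm{leak}(S)}.$$

Taking logarithms gives the lemma. ∎

### 4.3. Finding a Small Set with Small Leak

The next two lemmas use nothing about the algorithm except (P1).

**Lemma 4.2.** *For any fixed $U\subseteq M$ and $A\subseteq M\times J$,*

$$\Pr\big[U\subseteq R,\text{ and }\sigma(j)=h\text{ for all }(h,j)\in A\big]\le k^{-2|U|}\prod_{(h,j)\in A}2bx_{h,j}.$$

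*Proof.* We may assume that no job appears twice in $A$, since otherwise the event is impossible. Let $Y_j=0$ if $A$ prescribes for $j$ a machine other than $\sigma(j)$. Otherwise let $Y_j=b^{p_{\sigma(j),j}}$ if $\sigma(j)\in U$, and $Y_j=1$ if $\sigma(j)\notin U$.

Condition on the choices made before job $j$. If $(h,j)\in A$, then by (P1) the expectation of $Y_j$ is at most $2bx_{h,j}$. If $j$ does not appear in $A$, then by (P1) and (2) it is at most

$$1+\sum_{i\in U}2x_{i,j}\cdot bp_{i,j}\le\exp\Big(2b\sum_{i\in U}p_{i,j}x_{i,j}\Big).$$

These bounds do not depend on the earlier choices, so they multiply. By (1),

$$\mathbb E\Big[\prod_jY_j\Big]\le e^{2b|U|}\prod_{(h,j)\in A}2bx_{h,j}.$$

On the event in the lemma, $\prod_jY_j\ge b^{\Lambda|U|}=e^{4b|U|}$. Markov's inequality and $e^b=k$ finish the proof. ∎

**Lemma 4.3.** *Fix a machine $r$. With probability at least $1-e^{-k}$, there is a set $S\ni r$ with $|S|\le k$ and $\mathrm{leak}(S)<1$.*

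*Proof.* Let $i_0=r$. A *witness* of length $t$ is a sequence of triples $(h_s,j_s,i_s)\in M\times J\times M$, for $s=1,\dots,t$, such that

$$h_s\in\{i_0,\dots,i_{s-1}\}\qquad\text{and}\qquad i_s\notin\{i_0,\dots,i_{s-1}\}.$$

Its *value* is $\prod_{s=1}^tp_{h_s,j_s}x_{i_s,j_s}$. It *occurs* if $\sigma(j_s)=h_s$ and $i_s\in R$ for all $s=1,\dots,t$. Let $Z_t$ be the total value of the occurring witnesses of length $t$, so that $Z_0=1$.

Take an occurring witness of length $t$ and value $v$. By the definition of the leak, its occurring extensions by one triple have total value $v\cdot\mathrm{leak}(\{i_0,\dots,i_t\})$. So if the desired set $S$ does not exist, then $Z_k\ge Z_{k-1}\ge\dots\ge Z_0=1$. By Markov's inequality, it suffices to show that $\mathbb E[Z_k]\le e^{-k}$.

Apply Lemma 4.2 to each witness of length $k$, with $U=\{i_1,\dots,i_k\}$ and with $A$ the set of its pairs $(h_s,j_s)$. This gives

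$$\mathbb E[Z_k]\le k^{-2k}\sum_{\text{witnesses}}\ \prod_{s=1}^k f_s\,p_{h_s,j_s}\,x_{i_s,j_s},$$

where $f_s=1$ if the pair $(h_s,j_s)$ appeared earlier in the witness, and $f_s=2bx_{h_s,j_s}$ if it is new.

Fix the first $s-1$ triples, and sum the $s$-th factor over all choices of the $s$-th triple. Each constraint in (1) is used once.

- For each pair $(h_s,j_s)$, the sum of $x_{i_s,j_s}$ over $i_s$ is at most $1$.
- There are fewer than $k$ earlier pairs, and each contributes at most $p_{h_s,j_s}\le1$.
- There are at most $k$ choices of $h_s$. For each, the new pairs contribute at most $\sum_j2bp_{h_s,j}x_{h_s,j}\le2b$.

The sum is therefore at most $k+2bk\le3bk$. Summing out the triples from last to first, we obtain

$$\mathbb E[Z_k]\le k^{-2k}(3bk)^k=\Big(\frac{3\ln k}{k}\Big)^k\le e^{-k},$$

where the last step uses $k\ge27$. ∎

*Proof of Theorem 2.2.* With probability at least $1-e^{-k}$, Lemma 4.3 provides a set $S\ni r$ with $\ln|S|\le b$ and $\mathrm{leak}(S)<1$. Lemma 4.1 holds for all sets in every run, so it applies to this $S$. It gives

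$$L_r\le\Lambda+1+\frac{9b}{\ln b}=\frac{13\ln k}{\ln\ln k}+1.$$

The statement about the makespan follows by a union bound over the machines. ∎

## 5. Existence of the Prediction

In this section we prove Theorem 2.3. Shrinking large gaps in a sorted vector is a device used by Li and Xian. Part (b) is a one-sided version of the weight adjustment of Agrawal et al. (2018).

### 5.1. The Dual Vector

*Proof of Theorem 2.3(a).* Among the fractional assignments with all loads at most $T^*$, let $x^*$ minimize the total load. By linear programming duality, there are multipliers $\lambda_i\ge0$ such that $x^*$ minimizes $\sum_{i,j}(1+\lambda_i)p_{i,j}x_{i,j}$ over all fractional assignments. With $\beta_i=1+\lambda_i>0$, this means

$$\frac{\beta_i}{\beta_{i'}}\le\frac{p_{i',j}}{p_{i,j}}\qquad\text{whenever }x^*_{i,j}>0\text{ and }i'\in M_j.\tag{3}$$

Sort the $\beta_i$. Replace every ratio of consecutive values that exceeds $D$ by $D$, and keep the other consecutive ratios. If the left side of (3) increases, then its new value is at most $1/D$. So (3) still holds, by Assumption 2.

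After scaling, we have $1\le\beta_i\le D^{m-1}$. Round each $\beta_i$ down to a power of $1+\epsilon$. Now $\beta\in W^M$, and (3) holds up to a factor of $1+\epsilon$. Thus $x^*_{i,j}>0$ implies $i\in M'_j$. ∎

### 5.2. The Weight Vector

*Proof of Theorem 2.3(b).* Keep this $\beta$, and let $\ell_i=\sum_j\frac{\alpha_j}{\beta_i}x^{(\beta,w)}_{i,j}$. The load of $i$ under $x^{(\beta,w)}$ is at most $(1+\epsilon)\ell_i$.

Start with all $w_i=(1+\epsilon)^K$. While some machine has $\ell_i>(1+\epsilon)^2T^*$, divide its weight by $1+\epsilon$. Such a step divides $\ell_i$ by at most $1+\epsilon$ and decreases no other $\ell_{i'}$. So a machine that has ever been lowered keeps $\ell_i>(1+\epsilon)T^*$. It suffices to show that no weight reaches $1$, since the process then stops at the required $w$.

Suppose a weight reaches $1$. Sort the $m$ weights together with the number $(1+\epsilon)^K\ge D^{2m}$. Some two consecutive entries have ratio at least $D^2$. Let $S\ne\emptyset$ be the set of machines below this gap. All of them have been lowered.

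By part (a), the jobs with $M'_j\subseteq S$ satisfy

$$\sum_{j:\,M'_j\subseteq S}\alpha_j\le\sum_{i\in S}\sum_j\beta_ip_{i,j}x^*_{i,j}\le T^*\sum_{i\in S}\beta_i.$$

The left side is their contribution to $\sum_{i\in S}\beta_i\ell_i$. So for some $i\in S$, they contribute at most $T^*$ to $\ell_i$.

Every other job sends a fraction of at most $D^{-2}$ to this machine $i$. By Assumption 2, these jobs contribute at most

$$D^{-2}\sum_{j:\,i\in M_j}p_{i,j}\le D^{-1}\sum_j\min_{i'}p_{i',j}\le D^{-1}mT^*=\epsilon T^*.$$

Hence $\ell_i\le(1+\epsilon)T^*$, a contradiction. ∎

## A. Removing the Assumptions

**Assumption 1.** We use the standard doubling argument. Start with $T=0$. Whenever the makespan of the fractional assignment seen so far, including the new job, exceeds $T$, set $T$ to twice that makespan and start a fresh copy of the algorithm.

The phases depend only on the input. Counting backwards from the last phase, their bounds satisfy $T_0\le2\,\mathrm{mspn}(x)$ and $T_s\le2^{-s}T_0$. So Theorem 2.1 loses a factor of at most $4$.

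For Theorem 2.2, let $\alpha=\frac{13\ln k}{\ln\ln k}+1$ and fix a machine. The last $2k$ phases give it load at most $2\alpha T_0$, except with probability $2ke^{-k}$. By (P1), its expected load from all earlier phases is at most $2\sum_{s\ge2k}T_s\le4^{1-k}T_0$. This load exceeds $4T_0$ with probability at most $4^{-k}$.

Thus the final makespan is at most $(4\alpha+8)\,\mathrm{mspn}(x)$ with probability at least $1-(2k+1)me^{-k}$. For a suitable $k=O(\log m)$, this is at least $1-m^{-c}$. No bound on the number of phases is needed.

**Assumption 2.** When job $j$ arrives, delete each pair $(i,j)$ with $p_{i,j}>D\min_{i'}p_{i',j}$. In an optimal fractional assignment, move the fraction on each deleted pair to the fastest machine for that job. The total load added is at most $mT^*/D=\epsilon T^*$.

## B. Learnability of the Prediction

We use the model of Lavastida et al. (2020). An instance is drawn from a distribution under which the jobs are independent and satisfy Assumption 2. Let $\bar T$ be the expectation of $\min_x\mathrm{mspn}(x)$. Let $\epsilon\le\frac12$, and suppose that every finite size is at most $\frac{\epsilon^2\bar T}{C\ln m}$ for a large constant $C$. The following theorem and the outline of its proof are due to Li and Xian.

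**Theorem B.1.** *From $O\left(\frac m{\log m}\log\frac m\epsilon\right)$ sampled instances one can find, with probability at least $1-K^{-m}$, a prediction $(\beta,w)$ such that a fresh instance satisfies $\mathrm{mspn}(x^{(\beta,w)})\le(1+O(\epsilon))\bar T$ with high probability.*

*Proof.* Let $\mu_i(\beta,w)$ be the expected load of $i$ under $x^{(\beta,w)}$. Take an infinite sequence of independent instances, and apply Theorem 2.3 to the union of the first $N$. There are finitely many predictions, so one of them works for infinitely many $N$. Loads add over the union, and $T^*$ is subadditive. By the strong law of large numbers, some prediction therefore has $\max_i\mu_i\le(1+\epsilon)^3\bar T$.

We use the Chernoff bound in the following form. If $X$ is a sum of independent $[0,1]$ variables and $u\ge\mathbb E X$, then $\Pr[|X-\mathbb EX|>\epsilon u]\le2e^{-\epsilon^2u/3}$. For a fixed prediction and machine, the average load $\hat\mu_i$ over $H$ samples thus satisfies

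$$\Pr\big[|\hat\mu_i-\mu_i|>\epsilon\max\{\mu_i,\bar T\}\big]\le2m^{-CH/3}.\tag{4}$$

There are $m(K+1)^{2m}$ choices of prediction and machine. For a suitable $H=O\left(\frac{m\log K}{\log m}\right)=O\left(\frac m{\log m}\log\frac m\epsilon\right)$, none of these deviations occurs, with probability at least $1-K^{-m}$.

Output the prediction that minimizes $\max_i\hat\mu_i$. It has $\max_i\hat\mu_i\le(1+\epsilon)^4\bar T$, and hence $\max_i\mu_i\le\frac{(1+\epsilon)^4}{1-\epsilon}\bar T$. Finally, apply (4) with $H=1$ to the fresh instance. All its loads are at most $(1+O(\epsilon))\bar T$ with probability at least $1-2m^{1-C/3}$, and all its finite sizes are at most $\bar T$. ∎
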